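# Minimal State Dimension of Universal FISCIDS Representations: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-initial-state constant-input dynamical system (FISCIDS) evaluates a function by driving $\dot z=F(z)\xi$ from a fixed state, with the argument $\xi\in\mathbb R^n$ as input. We ask how many states quadratic systems of this kind need, with unrestricted coefficients, to approximate every continuous scalar function uniformly. We determine this number to within an additive constant 92 on every compact domain that has nonempty interior and contains the origin. It is $(2n)^{1/3}+O(1)$ on $[0,1]^n$ and $n+O(1)$ on $[-1,1]^n$. In $L^p$, $1\le p<\infty$, it is $(2n)^{1/3}+O(1)$ on every compact domain with nonempty interior. Corresponding formulas hold for each polynomial degree $d\ge2$.

## I. Introduction

Dynamical systems are widely used to parameterize nonlinear functions. In a flow-based model, the argument $\xi\in\mathbb R^n$ determines the initial state, and such models have strong approximation properties [2]–[4]. Their state must hold the argument, however. For residual networks with scalar output and ReLU-like activations, the least universal width is $n$ in $L^p$, and $n$ or $n+1$ in the uniform norm [5].

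Ohtsuka [1] introduced FISCIDS representations, in which the initial state is fixed and the argument is a constant input. He proved that every nonsingular differentially algebraic function on an open set star-shaped at the origin has an exact quadratic representation. The dimension of that representation depends on the function and may grow combinatorially.

In a FISCIDS, the argument selects the vector field, so the state need not store it. This suggests the question studied here: *How few states can a FISCIDS have and still approximate every continuous function of $n$ variables?*

Models of fixed size can be universal. For one variable, this is known for integral formulas [6], polynomial differential equations [7], and recurrent networks with unbounded running time [9]. Multivariate formulas follow from Kolmogorov superposition, at a size that grows at least linearly in $n$; see [8]. We know of no earlier determination of the dimension needed by an autonomous polynomial system that receives its argument as an input.

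Our contributions are as follows.

1. We identify two obstructions to approximation (Theorem 1). One counts vector fields. The other depends on the shape of the domain relative to the origin.
2. We construct approximating systems that meet both obstructions up to an additive constant (Theorem 2).
3. For degree $d\ge2$ and compact domains with nonempty interior, we determine the least universal dimension to within 92. We do so in $L^p$, and in the uniform norm when the domain contains the origin (Theorem 3). In particular, fewer than $(2n)^{1/3}+93$ states suffice for quadratic systems on $[0,1]^n$, whereas $[-1,1]^n$ requires at least $n$.

These results concern state dimension only. We give no bound on the coefficients, and the constant 92 is not optimized.

The construction uses Boshernitzan's formula [6]. It also borrows the separation-and-readout scheme of reservoir computing [10], time multiplexing [11], pole-order arguments from Liouville's theory [14], and Lie-bracket averaging [12], [13].

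Section II gives definitions and lower bounds, Section III the construction, and Section IV the resulting dimension formulas. Section V concludes.

*Notation and Terminology:* $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and a dot denotes $d/d\tau$. Throughout, $K\subset\mathbb R^n$ is compact.

## II. Universal Dimension of FISCIDS Representations

### A. Definition and Interpretation

**Definition 1 (Universal Dimension).** Consider
$$\dot z=F(z)\xi,\qquad z(0)=z_0\in\mathbb R^N,\qquad \phi(\xi)=h(z(1;\xi)),\tag{1}$$
where the entries of $F$ are polynomials of degree at most $d$ and $h$ is affine and scalar. Let $\mathcal P_{N,d}(K)$ be the set of functions $\phi|_K$ obtained from systems whose trajectories exist on $[0,1]$ for all $\xi\in K$. Let $N_d(K)$ and $N_d^p(K)$ be the least $N$ for which $\mathcal P_{N,d}(K)$ is dense in $C(K)$ and in $L^p(K)$, respectively.

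Since $z(\tau;s\xi)=z(s\tau;\xi)$, the set of inputs whose trajectories exist on $[0,1]$ is open and star-shaped at the origin. Thus (1) is a polynomial FISCIDS representation in the sense of [1], and $d=2$ gives the quadratic (Q-FISCIDS) representations.

**Definition 2 (Two Indices).** Put
$$\nu_d(n)=\min\Big\{N: N\tbinom{N+d}{d}\ge n\Big\}.$$
Let $\kappa(K)$ be the least $k$ such that, for every $\delta>0$, some $P\in\mathbb R^{k\times n}$ satisfies $|\xi|<\delta$ on $K\cap\ker P$.

Here $N\binom{N+d}{d}$ is the dimension of the space of vector fields of degree at most $d$ on $\mathbb R^N$. From $N^3<N(N+1)(N+2)<(N+1)^3$ we get
$$|\nu_2(n)-(2n)^{1/3}|<1.\tag{2}$$
The index $\kappa(K)$ is the number of linear measurements needed to detect that a point of $K$ is away from the origin.

### B. Fundamental Obstructions

**Theorem 1 (Lower Bounds).** *Let $K$ have nonempty interior and let $1\le p<\infty$. Then $N_d(K)\ge N_d^p(K)\ge\nu_d(n)$. If $0\in K$, then also $N_d(K)\ge\kappa(K)$.*

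*Proof.* Density in $C(K)$ implies density in $L^p(K)$. If $N<\nu_d(n)$, the linear map $\xi\mapsto F(\cdot)\xi$ has a nonzero kernel vector $v$, and $\phi$ is constant on lines parallel to $v$. Take a ball in $K$ with center $a$. In $L^p$ of this ball, the functions constant along $v$ form a closed subspace that does not contain $|\xi-a|$. By rotational symmetry, the distance from $|\xi-a|$ to this subspace does not depend on $v$. Hence density fails.

If $F(z_0)\xi=0$, then $z_0$ is an equilibrium, so
$$\phi(\xi)=\phi(0)\quad\text{on }\ker F(z_0).\tag{3}$$
If $0\in K$ and $\phi$ is within $\delta/3$ of $|\xi|$ on $K$, then $|\xi|<\delta$ on $K\cap\ker F(z_0)$. Since $F(z_0)$ has $N$ rows, density implies $\kappa(K)\le N$. ∎

**Remark 1.** If $d=1$ and $K$ has nonempty interior, no $N$ gives density in $C(K)$. Along a radial segment, $\phi(s\xi)=c^\top e^{sA}b$ with $A$ of size $N+1$. Hence the Hankel determinant of order $N+2$ formed from equally spaced samples vanishes, and this survives uniform limits (compare [8]).

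## III. Construction of Universal FISCIDS Representations

Fix $d\ge2$, an even integer $m\ge\nu_d(n)+2$, a matrix $P\in\mathbb R^{m\times n}$, and $\eta>0$. Let $f\in C(K)$ be constant on $K\cap\ker P$. We approximate $f$ within $4\eta$ using $m+89$ states.

The first $m$ states form an encoder, which converts $\xi$ into two time signals. A decoder of fixed size computes the function value from these signals. Since (1) has no drift, the encoder must also supply a clock. Multiplying the decoder equations by the clock rate would make them cubic, so we instead realize them through a small, fast oscillation of the encoder state.

After subtracting a constant and rescaling $P$, we may assume that $f=0$ on $K\cap\ker P$ and $|P\xi|\le1$ on $K$. By compactness, there is $r_0\in(0,1)$ such that $|f|\le\eta$ wherever $|P\xi|\le3r_0$. Extending $f$ continuously and multiplying by a cutoff gives $g\in C(\mathbb R^n)$ with
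$$|f-g|\le\eta\ \text{ on }K,\qquad g(\xi)=0\ \text{ if }|P\xi|\le2r_0 .$$
Define the compact set
$$\Theta=\{\xi/|P\xi|:\ \xi\in K,\ |P\xi|\ge r_0\}.$$
If $\Theta$ is empty, then $g=0$ on $K$ and we are done. Assume it is nonempty.

Write $P\xi=ru$ with $r=|P\xi|$ and $|u|=1$, allowing every unit vector $u$ when $r=0$. The triples $(\xi,r,u)$ with $\xi\in K$ form a compact set. Put $\ell=\ell(x)=u^\top x$ for $x\in\mathbb R^m$.

### A. Encoding the Argument

**Lemma 1 (A Space of Vector Fields).** *There is a linear map $\xi\mapsto Q_\xi$ from $\mathbb R^n$ to the vector fields of degree at most $d$ on $\mathbb R^m$ with the following property. If a nonzero linear form divides every component of $Q_\xi$, then $\xi=0$.*

*Proof.* Let $\Pi_j$ be the space of polynomials of degree at most $j$ on $\mathbb R^m$, and let $D=\dim\Pi_{d-1}$. Consider triples $(R,u,a)$ such that

- $R:\Pi_d\to\mathbb R^{m+D-1}$ is linear,
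- $u\in\mathbb R^m$ and $a\in\Pi_{d-1}$ are unit vectors, and
- $R\big((u^\top x)a\big)=0$.

They form a vector bundle over a product of spheres of total dimension $m+D-2$. The bundle therefore has dimension one less than the space of all $R$, and some $R$ occurs in no triple.

The kernel of this $R$ contains no nonzero multiple of a linear form. Moreover,
$$\dim\ker R\ge\tbinom{m+d-1}{d}-m+1\ge\tbinom{m+d-2}{d},$$
because $\binom{m+d-2}{d-1}\ge m$. Thus $(\ker R)^m$ has dimension at least $(m-2)\binom{m-2+d}{d}\ge n$. Embed $\mathbb R^n$ linearly into it. ∎

Choose $\lambda_1,\dots,\lambda_m\in(0,1/(200\sqrt m))$ linearly independent over $\mathbb Q$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. For $\xi\in K\cup\Theta$, the *encoder* is
$$\begin{aligned}
\dot x&=r\ell\,\Lambda(x+2\cdot\mathbf 1)+\varepsilon Q_\xi(x),& x(0)&=u,\\
\dot\sigma&=r\ell\,(1,\ \mathbf 1^\top x),&\sigma(0)&=(1,0).
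\end{aligned}\tag{4}$$
Its initial state depends on $\xi$; Lemma 5 will remove this dependence. Take $\varepsilon>0$ so small that
$$\varepsilon|Q_\xi(x)|\le1/16\qquad(\xi\in K\cup\Theta,\ |x|\le2).\tag{5}$$
While $|x-u|\le1/4$, we have $|\dot x|\le1/32+1/16$. Hence, on $0\le\tau\le2$, the solution exists and satisfies $3/4\le\ell\le5/4$ and $|\sigma|\le M$ for a constant $M$. Define a new time
$$t(\tau)=\int_0^\tau \frac r\ell\,d\tau',\qquad\text{so that}\qquad \tfrac45r\tau\le t(\tau)\le\tfrac43r\tau.\tag{6}$$

For $\xi=\theta\in\Theta$ we have $r=1$. We may then regard $\tau$ and $\sigma$ as functions $\tau(t,\theta)$ and $\sigma(t,\theta)$ on $[0,T]\times\Theta$, where $T=4/3$. In time $t$, the equations are polynomial in $(x,\theta)$. Both functions are therefore real analytic near $[0,T]\times\Theta$.

**Lemma 2 (Injectivity of the Encoder).** *For sufficiently small $\varepsilon>0$, the map $\theta\mapsto\sigma(\cdot,\theta)$ is injective on $\Theta$.*

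*Proof.* Put $s=\sigma_1-1$. Since $ds/dt=\ell^2\ge9/16$ and $d\sigma_2/ds=\mathbf 1^\top x$, the signal determines the function $S(s)=\mathbf 1^\top x$ on $[0,3/4]$. In time $s$,
$$\frac{dx}{ds}=\Lambda(x+2\cdot\mathbf 1)+\varepsilon\frac{Q_\theta(x)}{\ell(x)},\qquad x(0)=u .$$
Treat $u$ and $\theta$ as independent parameters. At $\varepsilon=0$, the solution is $x_j^0=(u_j+2)e^{\lambda_js}-2$. Smooth dependence on parameters gives, in $C[0,3/4]$,
$$S=S_0(u)+\varepsilon L_u\theta+\varepsilon^2R_\varepsilon(u,\theta).\tag{7}$$
Here $S_0$ is an injective affine map into $\mathcal E=\operatorname{span}\{1,e^{\lambda_1s},\dots,e^{\lambda_ms}\}$. The linear maps $L_u$ are Lipschitz in $u$, and $R_\varepsilon$ is Lipschitz uniformly for small $\varepsilon$. Explicitly, $L_uv=\sum_j\zeta_j$, where
$$\frac{d\zeta_j}{ds}-\lambda_j\zeta_j=\frac{Q_{v,j}(x^0)}{\ell(x^0)},\qquad\zeta_j(0)=0.\tag{8}$$

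We claim that $L_uv\in\mathcal E$ implies $v=0$. The functions $x_j^0$ are algebraically independent. They thus generate a rational function field $\mathbb F\cong\mathbb R(x)$, on which $d/ds$ acts as
$$\partial=\sum_j\lambda_j(x_j+2)\,\partial/\partial x_j .$$
Suppose $\sum_j\zeta_j\in\mathcal E\subset\mathbb F$. Repeated differentiation using (8) gives $\sum_j\lambda_j^k\zeta_j\in\mathbb F$ for all $k\ge0$. Inverting a Vandermonde matrix shows that every $\zeta_j$ lies in $\mathbb F$.

The form $\ell$ does not divide $\partial\ell=\sum_j\lambda_ju_j(x_j+2)$. Indeed, proportionality of the linear parts forces exactly one $u_j$ to be nonzero, and then $\partial\ell$ has a nonzero constant term. So if $\zeta_j$ had a pole along $\ell=0$, the left side of (8) would have a pole of order at least two, which is impossible. Therefore neither side of (8) has a pole along $\ell=0$. This means that $\ell$ divides every $Q_{v,j}$, and Lemma 1 proves the claim.

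By compactness, $\operatorname{dist}(L_uv,\mathcal E)\ge c|v|$ for some $c>0$, all unit $u$, and all $v$. Now let $\theta,\tilde\theta\in\Theta$ give the same signal, with $u=P\theta$ and $\tilde u=P\tilde\theta$. Equation (7) first gives $|u-\tilde u|\le C\varepsilon|\theta-\tilde\theta|$. Reducing (7) modulo $\mathcal E$ and dividing by $\varepsilon$ then gives
$$c|\theta-\tilde\theta|\le C|u-\tilde u|+C\varepsilon|\theta-\tilde\theta|\le C'\varepsilon|\theta-\tilde\theta| .$$
The constants do not depend on $\varepsilon$, so $\theta=\tilde\theta$ when $\varepsilon$ is small. ∎

### B. Decoding with a Fixed Number of States

Fix such an $\varepsilon$, and put
$$g^*(t,\theta)=g(\tau(t,\theta)\theta),\qquad t_0=4r_0/3 .$$
By (6), $g^*=0$ for $t\le t_0$.

We use the following theorem of Boshernitzan [6], in the form recalled in [8, Eq. (1)]. *The functions*
$$B(t)=c+\int_0^{t+a}\frac{b\rho\cos(e^{s})}{1+\rho^2-\cos(bs)}\,ds,\qquad a,b,c\in\mathbb R,\ \rho>0,\tag{9}$$
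*are uniformly dense in the continuous functions on any compact interval.*

**Lemma 3 (A Decoder of Fixed Size).** *There is a real system*
$$\frac{dw_j}{dt}=G_j(w,\sigma)=\sum_{\mu}c_{j\mu}w^\mu,\qquad j=0,\dots,17,\tag{10}$$
*with a fixed initial state satisfying $w_{17}(0)=0$, such that the following hold.*

*(a) Each monomial $w^\mu$ is $w_1\sigma_1$, $w_2\sigma_2$, or $w_aw_b$ with $a,b\le16$. At most 25 coefficients $c_{j\mu}$ are nonzero, and $\sum_j\partial G_j/\partial w_j\equiv0$.*

*(b) For every continuous input with $|\sigma|\le M$, the solution exists on $[0,T]$, and $|w_{17}|\le\eta$ on $[0,t_0]$.*

*(c) For the input $\sigma(\cdot,\theta)$ with $\theta\in\Theta$, we have $|w_{17}(t)-g^*(t,\theta)|\le\eta$ on $[0,T]$.*

*Proof.* *Step 1: Available functions.* Let $H\subset C(\Theta)$ be the closed linear span of all $\sigma_1(t,\cdot)$ and $\sigma_2(t,\cdot)$. It contains $\sigma_1(0,\cdot)=1$ and separates points by Lemma 2. The span of $\{\sin v:v\in H\}$ is therefore an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it is dense in $C(\Theta)$.

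Let $I\subset[0,T]$ be any nonempty open interval. The functions $\int_I\beta(t)^\top\sigma(t,\cdot)\,dt$, with $\beta\in C_c(I;\mathbb R^2)$, are dense in $H$. To see this, suppose a signed measure on $\Theta$ annihilates them. The integral of $\sigma(t,\cdot)$ against this measure is analytic in $t$ and vanishes on $I$, hence on $[0,T]$. The measure thus annihilates $H$, and the Hahn–Banach theorem applies.

*Step 2: A switching schedule.* Let $\eta'=\eta/7$. Partition $[t_0,T]$ into $l$ cells on each of which every $g^*(\cdot,\theta)$ varies by at most $\eta'$. Approximate the increment of $g^*$ over cell $j$, uniformly within $\eta'/l$, by a finite sum $\sum_ka_{jk}\sin v_{jk}$ with $v_{jk}\in H$ and $a_{jk}>0$. Choose $A>0$ and a positive integer $k_*$ such that, for every $j$, the sum $\sum_ka_{jk}$ is at most $k_*\eta'$ and at most $A$ times the length of cell $j$.

In cell $j$, let $v(t)\in H$ pass $k_*$ times through the list $v_{j1},v_{j2},\dots$, resting at $v_{jk}$ for time $a_{jk}/(Ak_*)$. Set $v(t)=0$ at all other times. Then
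$$\Big|A\int_0^t\sin v\,dt'-g^*(t,\cdot)\Big|\le5\eta'.$$
Indeed, completed cells contribute an error of at most $\eta'$. In the current cell, completed passes contribute at most $2\eta'$, the unfinished pass at most $\eta'$, and the variation of $g^*$ at most $\eta'$.

*Step 3: Producing the schedule.* Take disjoint short intervals beginning at the finitely many jumps of $v$. On each of them, use Step 1 to choose $\beta$ so that $\int\beta^\top\sigma$ approximates the jump. Set $\beta=0$ elsewhere; in particular, $\beta=0$ on $[0,t_0]$. Outside these intervals, $\tilde v(t)=\int_0^t\beta^\top\sigma\,dt'$ is as close to $v(t)$ as we wish. Since $|\sin|\le1$ and the intervals may be arbitrarily short, we can arrange that
$$\Big|A\int_0^t\sin\tilde v\,dt'-g^*(t,\cdot)\Big|\le6\eta'.$$

*Step 4: Differential equations.* Approximate $\beta_1,\beta_2$ by functions $B_1,B_2$ of the form (9). With primes denoting $d/dt$, each is generated by
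$$\begin{gathered}
E'=E,\qquad X'=-EY,\qquad Y'=EX,\qquad U'=-bUV,\\
V'=b\big((1+\rho^2)U-1-V^2\big),\qquad B'=b\rho\,UX .
\end{gathered}$$
Here $E=e^{t+a}$, $X=\cos E$, $Y=\sin E$, $U=1/(1+\rho^2-\cos b(t+a))$, and $V=U\sin b(t+a)$. Append
$$q'=\alpha(B_1\sigma_1+B_2\sigma_2-q),\quad \chi_1'=-q\chi_2,\quad\chi_2'=q\chi_1,\quad y'=A\chi_2,$$
with $\alpha>0$ and initial values $(q,\chi_1,\chi_2,y)=(0,1,0,0)$. The solution exists for every continuous input. It satisfies
$$\chi_2=\sin\int_0^tq,\qquad \int_0^tq=\int_0^tB^\top\sigma-\frac{q(t)}\alpha,\qquad |q|\le\max|B^\top\sigma| .$$
Take $B$ close to $\beta$ and $\alpha$ large. Then $y$ is within $\eta'$ of $A\int_0^t\sin\tilde v$, uniformly over all inputs bounded by $M$. This gives (b) and (c) with $w_{17}=y$.

Name the other fifteen variables $w_1=B_1$, $w_2=B_2$, and $w_3,\dots,w_{15}$. Their equations have divergence $\Delta=2-\alpha-3b_1V_1-3b_2V_2$. Add $w_{16}'=-\Delta w_{16}$ with $w_{16}(0)=0$, which cancels it. Finally, add $w_0'=0$ with $w_0(0)=1$, and use $w_0$ to make every term quadratic. The number of terms is $2\cdot8+6+3=25$. ∎

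For $\xi\in K$, drive the decoder by the encoder. In time $\tau$, this means
$$\dot w=(r/\ell)\,G(w,\sigma).\tag{11}$$
The combined system (4), (11) satisfies
$$|w_{17}-g(\xi)|\le\eta\quad\text{at }\tau=1.\tag{12}$$
For $r\ge r_0$, this follows from (c): the trajectory at time $\tau$ equals that for $\theta=\xi/r$ at time $r\tau$. For $r<r_0$, it follows from (b), because $t(1)<t_0$ and $g(\xi)=0$.

### C. Realization as a FISCIDS

Since $m$ is even, there is an orthogonal matrix $J$ with $J^\top=-J$. Assign the frequency $k_j=3^j$ to $w_j$ for $j\le16$, and frequency $0$ to $w_{17},\sigma_1,\sigma_2$; thus $k_{17}=0$. Let $k_\mu$ be the sum of the frequencies of the factors of $w^\mu$. By Lemma 3(a) and uniqueness of ternary expansions, the numbers $k_\mu$ are positive and pairwise distinct.

Introduce complex states $W_0,\dots,W_{17}$, and one complex state $C_{j\mu}$ for each nonzero $c_{j\mu}$. Let $W^\mu$ be the monomial $w^\mu$ evaluated at $(W,\sigma)$. For positive parameters $\omega$ and $\Gamma$, consider
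$$\begin{aligned}
\dot x&=\gamma P\xi+(x^\top P\xi)\Lambda(x+2\cdot\mathbf 1)+\varepsilon Q_\xi(x)+2\sqrt\omega\,\operatorname{Re}\Big(\sum_\mu W^\mu\Big)JP\xi,\\
\dot\sigma&=(x^\top P\xi)\,(1,\ \mathbf 1^\top x),\\
\dot W_j&=i\omega k_j(x^\top P\xi)W_j+i\sqrt\omega\,(x^\top JP\xi)\sum_\mu k_\mu c_{j\mu}C_{j\mu},\\
\dot C_{j\mu}&=i\omega(k_j-k_\mu)(x^\top P\xi)C_{j\mu},\\
\dot\gamma&=-2\Gamma(x^\top P\xi)\gamma .
\end{aligned}\tag{13}$$
The initial state is $x=0$, $\sigma=(1,0)$, $W=w(0)$, $C_{j\mu}=1$, $\gamma=\Gamma$. The output is $\operatorname{Re}W_{17}$.

This system has the form (1). It is linear in $\xi$, its initial state is fixed, and every term other than $Q_\xi$ is at most quadratic in the state. Its real dimension is at most
$$m+2+2(18+25)+1=m+89 .$$

**Lemma 4 (Averaging).** *In (13), set $\gamma\equiv0$ and replace $x(0)=0$ by $x(0)=u$. For sufficiently large $\omega$ and all triples $(\xi,r,u)$ with $\xi\in K$, the solution exists on $[0,1]$, satisfies $\ell\ge1/2$, and has $|\operatorname{Re}W_{17}(1)-g(\xi)|\le2\eta$.*

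*Proof.* Put $\psi=\omega(\sigma_1-1)$, so that $\dot\psi=\omega r\ell$ and $C_{j\mu}=e^{i(k_j-k_\mu)\psi}$. Define $w_j=e^{-ik_j\psi}W_j$, and regard $Z=(x,\sigma,w)$ as a real vector. Then
$$\dot Z=\Phi_0(Z)+\sqrt\omega\,r\,\Phi_1(Z,\psi).$$
Here $\Phi_0$ is the encoder field (4), with zero $w$-component. Writing $\ell_\perp=x^\top Ju$, the nonzero components of $\Phi_1$ are
$$\Phi_1^x=2\operatorname{Re}\Big(\sum_\mu w^\mu e^{ik_\mu\psi}\Big)Ju,\qquad
\Phi_1^{w_j}=i\ell_\perp\sum_\mu k_\mu c_{j\mu}e^{-ik_\mu\psi}.$$
A primitive $\Psi$ of $\Phi_1$ with respect to $\psi$ is given by
$$\Psi^x=2\operatorname{Re}\Big(\sum_\mu \frac{w^\mu e^{ik_\mu\psi}}{ik_\mu}\Big)Ju,\qquad
\Psi^{w_j}=-\ell_\perp\sum_\mu c_{j\mu}e^{-ik_\mu\psi},\qquad\Psi^\sigma=0 .$$

Work in a compact neighborhood of the trajectories of (4), (11) on which $\ell\ge1/2$. All error terms below are uniform in $(\xi,r,u)$, including $r=0$. Since $u^\top Ju=0$, the field $\Phi_1$ does not change $\ell$. Therefore
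$$\frac d{d\tau}\Big(Z-\frac{\Psi}{\sqrt\omega\,\ell}\Big)=\Phi_0-\frac r\ell\,(D_Z\Psi)\Phi_1+O(\omega^{-1/2}).$$

We compute the mean of $(D_Z\Psi)\Phi_1$ over $\psi$, using $|Ju|=1$ and the fact that the $k_\mu$ are distinct and positive. Its $w_j$-component is $-\sum_\mu c_{j\mu}w^\mu=-G_j$. Its $x$-component is
$$2\ell_\perp\operatorname{Re}\Big(\sum_j\frac{\partial G_j}{\partial w_j}\Big)Ju=0,$$
by Lemma 3(a).

Let $\Xi$ be a periodic primitive of the zero-mean part of $(D_Z\Psi)\Phi_1$. The derivative of $\Xi/(\omega\ell^2)$ along the trajectory is $(r/\ell)\,\partial_\psi\Xi+O(\omega^{-1/2})$. Integration now yields
$$Z(\tau)=Z(0)+\int_0^\tau\Big(\Phi_0+\frac r\ell\,(0,0,G)\Big)d\tau'+O(\omega^{-1/2}).$$
By Gronwall's inequality, $Z$ stays within $O(\omega^{-1/2})$ of the solution of (4), (11). In particular, it does not leave the chosen neighborhood when $\omega$ is large. Since $W_{17}=w_{17}$, the result follows from (12). ∎

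**Lemma 5 (Starting from a Fixed State).** *Fix $\omega$ as in Lemma 4. For sufficiently large $\Gamma$ and all $\xi\in K$, the solution of (13) exists on $[0,1]$ and satisfies $|\operatorname{Re}W_{17}(1)-g(\xi)|\le3\eta$.*

*Proof.* Let $z$ collect all states except $\gamma$, and let $\hat u$ be the vector with $u$ in the $x$-block and zeros elsewhere. Then
$$\dot z=\mathcal F_\xi(z)+r\gamma\hat u,\qquad z(0)=z_0,$$
where neither $\mathcal F_\xi$ nor $z_0$ depends on $\Gamma$. The trajectory $\bar z$ of Lemma 4 solves $\dot{\bar z}=\mathcal F_\xi(\bar z)$ from $z_0+\hat u$.

Put $p(\tau)=\int_0^\tau r\gamma\,d\tau'$ and $z^\circ=z-p\hat u$. Then $\gamma>0$, the function $p$ is nondecreasing, and
$$\dot z^\circ=\mathcal F_\xi(z),\qquad\dot\gamma=-2\Gamma\ell\dot p .$$
As long as $|z^\circ-z_0|\le\delta\le1/4$, we have $|\ell-p|\le\delta$. Integrating gives $|\gamma/\Gamma-(1-p^2)|\le2\delta p$. Positivity of $\gamma$ then implies
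$$p\le1+2\delta,\qquad|\gamma/\Gamma-(1-p^2)|\le3\delta,\qquad|z-z_0|\le2.\tag{14}$$

*Small $r$.* On $|z-z_0|\le2$, every term of $\mathcal F_\xi$ other than $\varepsilon Q_\xi$ is proportional to $r$. These terms together are bounded by $M_1r$ for some $M_1$. Choose $r_1\in(0,r_0]$ with $M_1r_1\le\min\{\eta,1/8\}$.

If $r<r_1$, then (5) and (14) give $|\dot z^\circ|\le3/16$ as long as $|z^\circ-z_0|\le1/4$. Thus (14) persists on $[0,1]$ with $\delta=1/4$, for every $\Gamma$. The solution therefore exists, and $|W_{17}(1)|\le M_1r\le\eta$. Since $g(\xi)=0$, this case is complete.

*Remaining $r$.* Let $r\ge r_1$. Let $M_0\ge1$ bound $|\mathcal F_\xi|$ on $|z-z_0|\le2$ for all $\xi\in K$. Take a small $\delta\in(0,1/4)$, put $\tau_0=\delta/M_0$, and let $\Gamma>1/(r_1\delta\tau_0)$. On $[0,\tau_0]$ we have $|z^\circ-z_0|\le\delta$, so (14) holds.

If $p(\tau_0)^2<1-4\delta$, then $\dot p=r\gamma\ge r_1\Gamma\delta$ throughout $[0,\tau_0]$. This would give $p(\tau_0)>1$, a contradiction. Consequently,
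$$|p(\tau_0)-1|\le4\delta,\qquad\gamma(\tau_0)\le7\delta\Gamma,\qquad|z(\tau_0)-\bar z(\tau_0)|\le6\delta .$$
After $\tau_0$, as long as $\ell\ge1/4$,
$$0<\gamma/\Gamma\le7\delta-\tfrac12\big(p-p(\tau_0)\big).$$
The remaining forcing $r\gamma\hat u$ therefore has total integral at most $14\delta$. On a fixed compact neighborhood of the trajectories $\bar z$, Gronwall's inequality gives $|z-\bar z|\le C\delta$, with $C$ independent of $\delta$ and $\Gamma$. For small $\delta$, this keeps $z$ in that neighborhood and keeps $\ell\ge1/4$ up to $\tau=1$. It also makes the additional output error at most $\eta$. ∎

**Theorem 2 (Approximation with $m+89$ States).** *Let $d\ge2$, let $m\ge\nu_d(n)+2$ be even, and let $P\in\mathbb R^{m\times n}$. Every $f\in C(K)$ that is constant on $K\cap\ker P$ is a uniform limit of functions in $\mathcal P_{m+89,d}(K)$.*

*Proof.* Given $\eta>0$, choose in turn $r_0$ and $g$, then $\varepsilon$ by Lemma 2, the decoder by Lemma 3, $\omega$ by Lemma 4, and $\Gamma$ by Lemma 5. The output of (13) is then within $4\eta$ of the normalized $f$. Restore the subtracted constant in $h$, and add idle states if necessary. ∎

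## IV. The Minimal Universal Dimension

**Theorem 3 (Dimension Formulas).** *Let $d\ge2$, and let $K\subset\mathbb R^n$ be compact with nonempty interior. If $0\in K$, then*
$$\max\{\kappa(K),\nu_d(n)\}\ \le\ N_d(K)\ \le\ \max\{\kappa(K),\nu_d(n)\}+92 .$$
*For $1\le p<\infty$, whether or not $0\in K$,*
$$\nu_d(n)\ \le\ N_d^p(K)\ \le\ \nu_d(n)+92 .$$

*Proof.* The lower bounds are Theorem 1.

For the first upper bound, let $m$ be the least even integer that is at least $\max\{\kappa(K),\nu_d(n)+2\}$. Then $m\le\max\{\kappa(K),\nu_d(n)\}+3$. Functions that are constant near the origin are dense in $C(K)$. For each such function, Definition 2 provides a matrix $P$, padded with zero rows, for which it is constant on $K\cap\ker P$. Apply Theorem 2.

For the second upper bound, take an even $m\in\{\nu_d(n)+2,\nu_d(n)+3\}$ and $P\xi=(\xi_1,0,\dots,0)$. Continuous functions that vanish on $\xi_1=0$ are dense in $L^p(K)$, so Theorem 2 applies again. ∎

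**Example 1 (Cubes).** Let $K=[-1,1]^k\times[0,1]^{n-k}$. The kernel of a matrix with fewer than $k$ rows contains a unit vector of $\mathbb R^k\times\{0\}$, so $\kappa(K)\ge k$. The map $P\xi=(\xi_1,\dots,\xi_k,\sum_{j>k}\xi_j)$ shows that $\kappa(K)\le k+1$. By (2),
$$N_2(K)=\max\{k,(2n)^{1/3}\}+O(1),$$
uniformly in $k$ and $n$. In the two extreme cases,
$$(2n)^{1/3}-1<N_2([0,1]^n)<(2n)^{1/3}+93,\qquad n\le N_2([-1,1]^n)\le n+92 .$$
For $n=10^6$, the first cube needs between 125 and 217 states, and the second needs at least a million. If $d\ge\max\{2,n-1\}$, then $\nu_d(n)=1$. So with unrestricted degree, 93 states suffice on $[0,1]^n$ for every $n$.

**Example 2 (Exact Versus Approximate Representation).** Suppose that (1) represents $|\xi|^2$ exactly on $[0,1]^n$. By analyticity, it also does so near the origin, and (3) forces $N\ge n$. Yet quadratic systems with fewer than $(2n)^{1/3}+93$ states approximate this function on the same cube to every accuracy. More generally, (3) shows that any representation of a function that is positive definite near the origin, such as a Lyapunov function, needs at least $n$ states.

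**Remark 2.** The input may be replaced by $\xi-\xi_0$ [1, Remark 1], and the choice of $\xi_0$ matters. If $\xi_0$ is interior to $K$, uniform universality requires at least $n$ states. If $\xi_0$ lies outside the convex hull of $K$, some $P$ of rank one has no zero on $K-\xi_0$. Theorem 2 then shows that $\nu_d(n)+92$ states suffice for $d\ge2$.

## V. Conclusion

For degree at least two and compact domains with nonempty interior containing the origin, two indices determine the least universal FISCIDS dimension up to an additive constant. One counts the available vector fields and gives a cube-root law for quadratic systems. The other records the equilibria forced by a fixed initial state without drift, and it has no effect in $L^p$. The exact additive constant, and the accuracy attainable with bounded coefficients, remain open.
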